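\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Bbf}{\mathbf{B}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Vbf}{\mathbf{V}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\Xh}{\hat{\mathbf{X}}}
\newcommand{\Yh}{\hat{\mathbf{Y}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\yt}{\tilde{y}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Finite-Time Bound for\\
Distributed Two-Time-Scale Stochastic Approximation}
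\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed two-time-scale stochastic approximation lets a network of agents solve two coupled linear equations from noisy observations. Doan and Romberg bounded its weighted mean square error by $\Ocal(1/k^{2/3})$, with an explicit dependence on the network. We give a short, self-contained proof of their theorem. One scalar recursion controls the disagreement between the agents. One row operation and one induction control their averages. The proof covers the sharp range of the slow step size, and it gives the faster rate $\Ocal(1/k)$ when that step size is large enough.
\end{abstract}

\section{Introduction}
Two-time-scale stochastic approximation ({\sf SA}) solves a pair of coupled equations by running two noisy iterations, one with much smaller step sizes than the other \cite{Borkar1997}. It is the standard model for gradient temporal difference methods in reinforcement learning \cite{Sutton2009}. Doan and Romberg \cite{DR2020} introduced a version for multi-agent systems, in which the fast and the slow iterates are mixed over two possibly different graphs. Their main theorem bounds a weighted mean square error at the agents by $\Ocal(1/k^{2/3})$. Their proof makes two passes over the consensus error, first for boundedness and then for a rate. For the harder step, the convergence of the network averages, it cites a centralized theorem from \cite{DR2019}.

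Several analyses of the centralized step are now available, many of them for more general noise or for nonlinear maps. One line of work combines the slow error and the tracking error of the fast iterate in a weighted sum, and obtains the rate $k^{-2/3}$ after a separate proof that the second moments stay bounded \cite{Doan2019,Doan2020}. Chandak \cite{Chandak2025} refines this approach with an auxiliary averaged noise sequence; for the step sizes considered here the resulting rate is again $k^{-2/3}$. A second line obtains the optimal rate $1/k$ by following three coupled quantities, namely the two covariances and the cross-covariance \cite{Kaledin2020,Haque2024,Kong2025}. It builds on the change of variables of Konda and Tsitsiklis \cite{KT2004}, which modifies the fast iterate using matrices defined by a nonlinear recursion.

\medskip\noindent\textbf{Main Contribution.}
We prove the theorem of \cite{DR2020}, including its centralized step, from elementary linear algebra. We leave the fast iterate unchanged and subtract an explicit multiple of it from the slow one. The two weighted errors then satisfy inequalities of the same form, with a coupling that tends to zero, and a single induction bounds their maximum. There is no preliminary boundedness argument, cross-covariance estimate, or auxiliary recursion to solve. The same induction gives the rate $1/k$. We also make explicit two conditions on which the theorem depends, and show by examples that they cannot be dropped.

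The ingredients have precedents. Eliminating the fast variable from the slow recursion is a device from the study of limit theorems \cite{MP2006}. The closest use is by Han, Li, Liang and Zhang \cite{Han2024}, who prove a functional central limit theorem with an auxiliary sequence of this kind, taking the mean square rates as an input. Using the maximum of two Lyapunov functions is an idea from small-gain theory \cite{JMW1996}, and the final induction is in the style of Chung \cite{Chung1954}. Our contribution is to combine them into a direct proof of the rates.

\section{Distributed linear two-time-scale stochastic approximation}
There are $N\geq2$ nodes. They share a matrix $\Abf\in\Rset^{2d\times2d}$ with $d\times d$ blocks $\Abf_{11},\Abf_{12},\Abf_{21},\Abf_{22}$, and node $i$ has its own vectors $b_1^i,b_2^i\in\Rset^d$. A bar denotes the average over the nodes, e.g., $\bar b_1=\frac1N\sum_i b_1^i$. The nodes seek the solution of\footnote{Eq.~(1) of \cite{DR2020} prints $\Abf_{21}$ in place of $\Abf_{12}$, and sums in place of averages. System \eqref{eq:system} is the equilibrium condition of the averaged iteration analyzed there.}
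\begin{equation}\label{eq:system}
\Abf_{11}x^*+\Abf_{12}y^*=\bar b_1,\qquad \Abf_{21}x^*+\Abf_{22}y^*=\bar b_2 .
\end{equation}
Given weight matrices $\Wbf=[w_{ij}]$ and $\Vbf=[v_{ij}]$, node $i$ runs
\begin{align}
x_{k+1}^i&=\sum_{j=1}^N w_{ij}x_k^j-\alpha_k\big(\Abf_{11}x_k^i+\Abf_{12}y_k^i-b_1^i+\xi_k^i\big),\label{eq:x}\\
y_{k+1}^i&=\sum_{j=1}^N v_{ij}y_k^j-\beta_k\big(\Abf_{21}x_k^i+\Abf_{22}y_k^i-b_2^i+\psi_k^i\big),\label{eq:y}
\end{align}
where $\xi_k^i,\psi_k^i$ are noise terms. For $\alpha_0,\beta_0>0$, the step sizes and their ratio are
\begin{equation}\label{eq:steps}
\alpha_k=\frac{\alpha_0}{(k+1)^{2/3}},\qquad \beta_k=\frac{\beta_0}{k+1},\qquad
\gamma_k=\frac{\beta_k}{\alpha_k}=\frac{\gamma_0}{(k+1)^{1/3}} .
\end{equation}

\subsection{Motivating applications}
The motivation in \cite{DR2020} is multi-agent policy evaluation, where $y$ parametrizes a value function and $x$ is the auxiliary variable of a gradient temporal difference method. Iterate averaging is a simpler instance. If $\Abf_{12}=0$, $\Abf_{22}=-\Abf_{21}=\Ibf$, $b_2^i=\psi_k^i=0$ and $\beta_0=1$, then $\bar y_{k+1}$ is the mean of $\bar x_0,\ldots,\bar x_k$.

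\subsection{Assumptions and notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Each assumption below is implied by the one with the same number in \cite{DR2020}.

\begin{assump}\label{a:stable}
The eigenvalues of $\Abf_{11}$ and of $\Delta=\Abf_{22}-\Abf_{21}\Abf_{11}^{-1}\Abf_{12}$ have positive real parts.
\end{assump}

\begin{assump}\label{a:bounded}
Each block of $\Abf$ has norm at most $1$, and $\|b_1^i\|,\|b_2^i\|\leq R$ for every $i$.
\end{assump}

\begin{assump}\label{a:graph}
Each of $\Wbf$ and $\Vbf$ is doubly stochastic, has a positive diagonal, and has positive entries along the edges of a connected graph on the $N$ nodes.
\end{assump}

\begin{assump}\label{a:noise}
The pairs $(\xi_k^i,\psi_k^i)$ are independent and have mean zero, and $\|\xi_k^i\|,\|\psi_k^i\|\leq C$.
\end{assump}

By Assumption \ref{a:stable}, $\Abf$ is invertible, so \eqref{eq:system} has a unique solution. Let $\rho>0$ be the smallest real part of an eigenvalue of $\Delta$. Let $\sigma$ be the larger of the second singular values of $\Wbf$ and $\Vbf$. By Assumption \ref{a:graph}, the symmetric stochastic matrices $\Wbf^T\Wbf$ and $\Vbf^T\Vbf$ are irreducible, so their top eigenvalue $1$ is simple. Hence
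\begin{equation}\label{eq:mix}
\sigma<1,\qquad\text{and}\qquad \|\Wbf u\|,\ \|\Vbf u\|\leq\sigma\|u\|\quad\text{whenever }\one^Tu=0 .
\end{equation}
We call a constant \emph{network-free} if it depends only on $\Abf,R,C,\alpha_0,\beta_0$ and the exponent $r$ of Theorem \ref{thm:main}.

\section{Finite-time bounds of distributed linear two-time-scale {\sf SA}}
The error to be bounded is
\[
\Ecal_k=\frac1N\sum_{i=1}^N\Big(\E\|y_k^i-y^*\|^2+\frac{\beta_k}{\alpha_k}\,\E\|x_k^i-x^*\|^2\Big).
\]
The network enters our analysis only through the number
\[
\Lambda(\sigma)=\sum_{n=0}^\infty(n+2)\prod_{t=0}^{n-1}(\sigma+\alpha_t+\beta_t),
\]
which increases with $\sigma$ and is finite for $\sigma<1$ by the ratio test. Put $\kappa=(1+\gamma_0)(\alpha_0+\beta_0)^2$. To state the bound of \cite{DR2020} we also need its parameters: a number $\delta\in(\sigma,1)$, an integer $\Kcal^*$, and a constant $\Dcal$, with
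\begin{equation}\label{eq:KD}
\Kcal^*\geq\Big(\frac{\alpha_0}{\delta-\sigma}\Big)^{3/2},\qquad
\Dcal=\frac{2\sqrt N(R+C)(6\alpha_0+1)(\Kcal^*)^{1/3}}{1-\delta}.
\end{equation}

\begin{thm}\label{thm:main}
Under Assumptions \ref{a:stable}--\ref{a:noise}, run \eqref{eq:x}--\eqref{eq:steps} from $x_0^i=y_0^i=0$.
\begin{enumerate}
\item[(a)] For every $r\in(0,1]$ with $r<2\rho\beta_0$ there is a network-free constant $c_0$ such that, for all $k\geq0$,
\begin{equation}\label{eq:main}
\Ecal_k\leq\frac{c_0}{(k+1)^r}+\frac{\kappa(R+C)^2\Lambda(\sigma)^2}{(k+1)^{4/3}} .
\end{equation}
\item[(b)] Let $\rho\beta_0>1/3$ and $\sigma>0$, and suppose that
\[
\text{(i)}\ \ \sigma^k\leq\frac1{k+1}\ \text{ for all }k\geq0,\qquad\text{or}\qquad
\text{(ii)}\ \ \sigma+2\alpha_{\Kcal^*}\leq\delta .
\]
Then there are network-free constants $\Dcal_0,\Dcal_1$ such that, for all $k\geq0$,
\begin{equation}\label{eq:DR}
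\begin{aligned}
\Ecal_k\leq{}&\frac{16\Dcal^2\beta_0\alpha_0\ln^2(\Kcal^*)\sigma^{-2\Kcal^*}}{N(1-\sigma)^2(k+1)^{2/3}}
+\frac{16\Dcal^2\beta_0\alpha_0}{N(1-\sigma)^2(k+2)^{5/3}}\\
&+\frac{2\Dcal_0}{(k+1)^{2/3}}+\frac{2\Dcal_1\ln(k+1)}{k+1}.
\end{aligned}
\end{equation}
One can take $\Dcal_1=0$.
\end{enumerate}
\end{thm}

Part (b) under (i) is Theorem 1 of \cite{DR2020}, where (i) is a standing assumption. That paper leaves the choice of $\beta_0$ to \cite{DR2019}, and the related analysis in \cite{Doan2019} requires $\rho\beta_0\geq1$. We need only $\rho\beta_0>1/3$, and Remark \ref{rem:beta} shows that the theorem is false without this condition.

Condition (i) forces $\sigma\leq1/2$, so we also treat (ii). This is the property of $\Kcal^*$ used in the proof in \cite{DR2020}, and it holds on every network once $\alpha_0$ is replaced by $2\alpha_0$ in the lower bound on $\Kcal^*$. If $\Dcal_0$ is allowed to depend on $\sigma$, then \eqref{eq:DR} follows from (a) with neither (i) nor (ii). Finally, (a) gives $\Ecal_k=\Ocal(1/k)$ on every network when $\rho\beta_0>1/2$.

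\section{Convergence analysis}
As in \cite{DR2020}, we bound first the distance of the nodes from their averages, and then the distance of the averages from the solution.

\begin{lemma}\label{lem:consensus}
In the setting of Theorem \ref{thm:main}, for all $k\geq0$,
\[
\frac1N\sum_{i=1}^N\Big(\|y_k^i-\bar y_k\|^2+\gamma_k\|x_k^i-\bar x_k\|^2\Big)\leq\frac{\kappa(R+C)^2\Lambda(\sigma)^2}{(k+1)^{4/3}} .
\]
\end{lemma}

\begin{proof}
Let $\Xh_k$ and $\Yh_k$ have rows $(x_k^i-\bar x_k)^T$ and $(y_k^i-\bar y_k)^T$. Put $s_k=(\|\Xh_k\|_F+\|\Yh_k\|_F)/\sqrt N$ and $\tau_k=\alpha_k+\beta_k$. Subtracting the average is an orthogonal projection that commutes with $\Wbf$ and $\Vbf$. We apply it to \eqref{eq:x} and use \eqref{eq:mix} and Assumptions \ref{a:bounded} and \ref{a:noise} to get
\[
\|\Xh_{k+1}\|_F\leq\sigma\|\Xh_k\|_F+\alpha_k\sqrt N\,(s_k+R+C).
\]
The same holds for $\Yh$ with $\beta_k$ in place of $\alpha_k$. Adding the two gives $s_{k+1}\leq(\sigma+\tau_k)s_k+(R+C)\tau_k$. Since $s_0=0$,
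\[
s_k\leq(R+C)\sum_{n=0}^{k-1}\tau_{k-1-n}\prod_{t=k-n}^{k-1}(\sigma+\tau_t).
\]
The product is at most $\prod_{t=0}^{n-1}(\sigma+\tau_t)$, because $\tau_t$ decreases. Also $(k-n)(n+2)\geq k+1$, so
\[
\tau_{k-1-n}\leq\frac{\tau_0}{(k-n)^{2/3}}\leq\frac{\tau_0(n+2)}{(k+1)^{2/3}} .
\]
Thus $s_k\leq(R+C)\tau_0\Lambda(\sigma)/(k+1)^{2/3}$. The quantity in the lemma is at most $(1+\gamma_0)s_k^2$.
\end{proof}

For the averages we use, twice, the standard estimate for one step of a stable linear iteration.

\begin{lemma}\label{lem:step}
Let all eigenvalues of $\Bbf\in\Rset^{d\times d}$ have real part greater than $\lambda>0$. There are a norm $|\cdot|$ on $\Rset^d$ and constants $a_0,c>0$, depending only on $\Bbf$ and $\lambda$, such that
\[
\E|e-a(\Bbf e+f+\eta)|^2\leq(1-2\lambda a)\,\E|e|^2+ca\big(\E\|f\|^2+a\,\E\|\eta\|^2\big)
\]
for all $a\in(0,a_0]$ and all square-integrable random vectors $e,f,\eta$ with $\E[\eta\mid e]=0$.
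\end{lemma}

\begin{proof}
The matrix $\Pbf=\int_0^\infty \exp(2\lambda t)\exp(-t\Bbf^T)\exp(-t\Bbf)\,dt$ is positive definite and satisfies $\Bbf^T\Pbf+\Pbf\Bbf=2\lambda\Pbf+\Ibf$. With $|e|^2=e^T\Pbf e$,
\[
|e-a(\Bbf e+f+\eta)|^2=(1-2\lambda a)|e|^2-a\|e\|^2-2ae^T\Pbf(f+\eta)+a^2|\Bbf e+f+\eta|^2 .
\]
Here $\E[e^T\Pbf\eta]=0$ and $-2e^T\Pbf f\leq\frac12\|e\|^2+2\|\Pbf\|^2\|f\|^2$. The last term is at most $3a^2\|\Pbf\|(\|\Bbf\|^2\|e\|^2+\|f\|^2+\|\eta\|^2)$. If $a\leq1$ and $6a\|\Pbf\|\|\Bbf\|^2\leq1$, the term $-a\|e\|^2$ absorbs both positive multiples of $\|e\|^2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:average}
In the setting of Theorem \ref{thm:main}(a), there is a network-free $c_0$ such that, for all $k\geq0$,
\[
\E\|\bar y_k-y^*\|^2+\gamma_k\,\E\|\bar x_k-x^*\|^2\leq\frac{c_0}{(k+1)^r}.
\]
\end{lemma}

\begin{proof}
Throughout, $c$ denotes a network-free constant that may grow from line to line. Let $\xt_k=\bar x_k-x^*$ and $\yt_k=\bar y_k-y^*$. Averaging \eqref{eq:x} and \eqref{eq:y} and using \eqref{eq:system} gives
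\begin{align}
\xt_{k+1}&=\xt_k-\alpha_k(\Abf_{11}\xt_k+\Abf_{12}\yt_k+\bar\xi_k),\label{eq:xt}\\
\yt_{k+1}&=\yt_k-\beta_k(\Abf_{21}\xt_k+\Abf_{22}\yt_k+\bar\psi_k).\label{eq:yt}
\end{align}
The noise terms have mean zero, are bounded by $C$, and are independent of $(\xt_k,\yt_k)$. The initial error has norm at most $\sqrt2R\|\Abf^{-1}\|$, so for each fixed $k$ the vector $(\xt_k,\yt_k)$ has a network-free bound.

\smallskip\noindent\emph{The row operation.}
Let $\Gbf=\Abf_{21}\Abf_{11}^{-1}$, and subtract $\gamma_k\Gbf$ times \eqref{eq:xt} from \eqref{eq:yt}. Since $\gamma_k\alpha_k=\beta_k$, the term $\Abf_{21}\xt_k$ cancels:
\[
\yt_{k+1}-\gamma_k\Gbf\xt_{k+1}=\yt_k-\gamma_k\Gbf\xt_k-\beta_k(\Delta\yt_k+\bar\psi_k-\Gbf\bar\xi_k).
\]
In terms of $z_k=\yt_k-\gamma_{k-1}\Gbf\xt_k$, for $k\geq1$, this reads
\begin{equation}\label{eq:z}
z_{k+1}=z_k-\beta_k(\Delta z_k+f_k+\bar\psi_k-\Gbf\bar\xi_k),\qquad
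f_k=\Big(\gamma_{k-1}\Delta-\frac{\gamma_{k-1}-\gamma_k}{\beta_k}\,\Ibf\Big)\Gbf\xt_k .
\end{equation}
We have $0\leq\gamma_{k-1}-\gamma_k\leq\gamma_k/(3k)$, and therefore $\|f_k\|\leq c\gamma_k\|\xt_k\|$.

\smallskip\noindent\emph{Two inequalities of the same form.}
Fix $\mu>0$ below the real parts of all eigenvalues of $\Abf_{11}$, and fix $\lambda$ with $r/(2\beta_0)<\lambda<\rho$. Let $|\cdot|_x$ and $|\cdot|_z$ be the norms given by Lemma \ref{lem:step} for $(\Abf_{11},\mu)$ and $(\Delta,\lambda)$, and set
\[
M_k=\max\big\{\gamma_k\,\E|\xt_k|_x^2,\ \E|z_k|_z^2\big\}.
\]
Since $\yt_k=z_k+\gamma_{k-1}\Gbf\xt_k$ and $\gamma_{k-1}^2\leq2\gamma_0\gamma_k$, equivalence of norms gives
\begin{equation}\label{eq:compare}
\E\|\yt_k\|^2+\gamma_k\,\E\|\xt_k\|^2\leq cM_k,\qquad \E\|f_k\|^2\leq c\gamma_kM_k .
\end{equation}
Let $k$ be large enough that Lemma \ref{lem:step} applies with the steps $\alpha_k$ and $\beta_k$, and that $2\mu\alpha_k\leq1$ and $2\lambda\beta_k\leq1$. Apply the lemma to \eqref{eq:xt} with $f=\Abf_{12}\yt_k$ and multiply by $\gamma_k\geq\gamma_{k+1}$. Then apply it to \eqref{eq:z}. By \eqref{eq:compare} the results are
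\begin{equation}\label{eq:pair}
\begin{aligned}
\gamma_{k+1}\,\E|\xt_{k+1}|_x^2&\leq(1-2\mu\alpha_k)M_k+c\,\alpha_k(\gamma_kM_k+\beta_k),\\
\E|z_{k+1}|_z^2&\leq(1-2\lambda\beta_k)M_k+c\,\beta_k(\gamma_kM_k+\beta_k).
\end{aligned}
\end{equation}

\smallskip\noindent\emph{The induction.}
Fix $c$ as in \eqref{eq:pair}, and let $\varepsilon=\min\{\mu,\,2\lambda-r/\beta_0\}>0$. Choose $k_0\geq1$ such that for all $k\geq k_0$ we have \eqref{eq:pair}, $c\gamma_k\leq\varepsilon/2$ and $\mu\alpha_k\geq1/(k+1)$. Then choose $L\geq2c\beta_0/\varepsilon$ so large that
\[
M_k\leq m_k:=\frac{L}{(k+1)^r}
\]
for $1\leq k\leq k_0$. Both choices are network-free. Suppose that $M_k\leq m_k$ for some $k\geq k_0$. As $r\leq1$, we have $\beta_k\leq\beta_0m_k/L$, and so $c(\gamma_kM_k+\beta_k)\leq\varepsilon m_k$. Now \eqref{eq:pair} gives
\[
M_{k+1}\leq\max\big\{1-(2\mu-\varepsilon)\alpha_k,\ 1-(2\lambda-\varepsilon)\beta_k\big\}\,m_k
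\leq\Big(1-\frac r{k+1}\Big)m_k\leq m_{k+1},
\]
where the last step is $1-ru\leq(1+u)^{-r}$ at $u=1/(k+1)$. Hence $M_k\leq m_k$ for all $k\geq1$. The lemma follows from \eqref{eq:compare} and the bound on the initial error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Deviations from an average sum to zero, so
\[
\frac1N\sum_{i=1}^N\|y_k^i-y^*\|^2=\|\bar y_k-y^*\|^2+\frac1N\sum_{i=1}^N\|y_k^i-\bar y_k\|^2,
\]
and likewise for $x$. Adding the bounds of Lemmas \ref{lem:consensus} and \ref{lem:average} proves (a).

For (b), take $r=2/3$. If $\sigma\leq\sigma_0$ for a network-free $\sigma_0<1$, then $\Lambda(\sigma)\leq\Lambda(\sigma_0)$, and the right side of \eqref{eq:main} is at most $2\Dcal_0/(k+1)^{2/3}$ with $\Dcal_0$ network-free. Condition (i) at $k=1$ says that $\sigma\leq1/2$, so this settles case (i).

In case (ii), put $g=1-\sigma$, so that $g(\Kcal^*+1)^{2/3}\geq2\alpha_0$. The AM--GM inequality for the three numbers $n$, $(\Kcal^*+1)/2$, $(\Kcal^*+1)/2$ gives
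\[
g(n+\Kcal^*+1)\geq6\cdot4^{-1/3}\alpha_0n^{1/3}\geq\tfrac72\alpha_0n^{1/3}.
\]
Using $1+u\leq e^u$ and $e^g\leq1/\sigma$, we obtain
\[
\prod_{t=0}^{n-1}(\sigma+\alpha_t+\beta_t)\leq e^{-gn+3\alpha_0n^{1/3}+\beta_0(1+\ln(n+1))}
\leq\sigma^{-\Kcal^*}e^{1+\beta_0}(n+1)^{\beta_0}e^{-\alpha_0n^{1/3}/2}.
\]
Multiplying by $n+2$ and summing shows that $\Lambda(\sigma)\leq c_1\sigma^{-\Kcal^*}$, where $c_1$ depends only on $\alpha_0$ and $\beta_0$. Let $K_0$ be the least positive integer with $64\alpha_0\beta_0\ln^2K_0\geq\kappa c_1^2$. If $\Kcal^*\geq K_0$, then, since $\Dcal^2\geq4N(R+C)^2$, the first term of \eqref{eq:DR} dominates the second term of \eqref{eq:main}, and $\Dcal_0\geq c_0/2$ suffices. If $\Kcal^*<K_0$, then (ii) gives $\sigma\leq1-2\alpha_{K_0}$, and the previous paragraph applies.
\end{proof}

The following two examples show that the conditions in part (b) are needed. They play no role in the proof.

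\begin{remark}\label{rem:beta}
The threshold $\rho\beta_0>1/3$ is sharp. Take any network, no noise, $d=2$, $\Abf_{11}=\Ibf$, $\Abf_{12}=\Abf_{21}=0$, $b_1^i=0$, and
\[
\Abf_{22}=\Delta=\frac12\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad b_2^i=\Delta y^*,\qquad y^*=\begin{bmatrix}0\\1\end{bmatrix}.
\]
Suppose that $\theta=\rho\beta_0\leq1/3$. All nodes agree, and $y_k^i-y^*=-\prod_{t=1}^k(\Ibf-\beta_0\Delta/t)\,y^*$. The first coordinate of this vector is
\[
\Big(\prod_{t=1}^k\Big(1-\frac\theta t\Big)\Big)\sum_{t=1}^k\frac{\theta}{t-\theta},
\]
which has exact order $k^{-\theta}\ln k$. Hence $k^{2/3}\Ecal_k\to\infty$, and \eqref{eq:DR} fails for every choice of constants.
\end{remark}

\begin{remark}
If both (i) and (ii) are dropped, \eqref{eq:DR} cannot hold with network-free $\Dcal_0,\Dcal_1$. Take $N=2$, $d=1$, $\Abf=\Ibf$, $b_1^i=b_2^i=\psi_k^i=0$ and $\alpha_0=\beta_0=R=C=1$, and let the $\xi_k^i$ be independent uniform signs. Let $\Wbf=\Vbf$ have diagonal entries $(1-\sigma)/2$ and off-diagonal entries $(1+\sigma)/2$. Then $p_k=(x_k^1-x_k^2)/2$ satisfies $p_{k+1}=-(\sigma+\alpha_k)p_k-\alpha_k(\xi_k^1-\xi_k^2)/2$, so for $k\geq1$
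\[
\Ecal_k\geq\gamma_k\,\E p_k^2\geq\frac{\gamma_k}2\prod_{t=1}^{k-1}(\sigma+\alpha_t)^2 .
\]
Let $\sigma=1-m^{-2}$ and $k=m^3$ for a large integer $m$. For $t<k$ we have $\alpha_t\geq m^{-2}$, and thus $\ln(\sigma+\alpha_t)\geq\alpha_t-m^{-2}-\alpha_t^2/2$. These lower bounds sum to $2m-\Ocal(1)$, so $\Ecal_k\geq e^{4m-\Ocal(\ln m)}$. However, \eqref{eq:KD} allows $\delta=1-m^{-2}/10$ and $\Kcal^*=\lceil(10/9)^{3/2}m^3\rceil$. For this choice the right side of \eqref{eq:DR} is $\Ocal(e^{3m})$.
\end{remark}

\section{Concluding Remarks}
The finite-time bound of Doan and Romberg follows from a scalar recursion for the disagreement and an induction for the averages. The key step is the row operation \eqref{eq:z}, after which the two time scales are only weakly coupled. When $\rho\beta_0>1/2$, the same proof gives the rate $\Ocal(1/k)$, with the network appearing only in a term of order $k^{-4/3}$. It would be interesting to know whether the argument stays this short under Markovian noise, or when the matrix $\Abf$ differs between nodes.

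\end{document}
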